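# Virtual Machine Allocation with a Filtering Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rule-based cloud allocator, the packing logic only shortens a list of candidate machines, and rules with other goals make the final choice. We ask how well one can pack when the packing logic may filter out, on average, only a fraction $\varphi$ of the active machines. We study dynamic bin packing with lifetimes in a known range $[1,\mu]$ and lifetime predictions with known error parameters $\alpha,\beta$. For VMs of a common size $1/k$, in the worst case over $k$, and for fixed $\varphi\in(0,1)$ and fixed $\alpha,\beta$ with $\alpha\beta>1$, the optimal competitive ratio is

$$(1+o(1))\,\alpha\beta\,\frac{1-\varphi}{2\varphi}\,\ln\mu\qquad(\mu\to\infty).$$

A deterministic rule attains this ratio whatever the later rules do. No randomized rule beats it, even if the final choice is uniformly random. For arbitrary sizes, with filtering averaged by size, we prove twice this upper bound, and the constant is tight as $\varphi\to0$ even with exact lifetimes.

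## 1 Introduction

Knowing how long a virtual machine (VM) will live helps to place it. Let $\mu$ be the ratio of the longest to the shortest lifetime. For the objective of total machine time, the best competitive ratio is $\Theta(\mu)$ without lifetime information (Li et al., 2014; 2016) and $\Theta(\sqrt{\log\mu})$ with exact lifetimes (Azar & Vainstein, 2019). Barbalho et al. (2023) obtain $O(\alpha\beta\log(\alpha\beta\mu))$ from noisy predictions.

All these algorithms dictate the machine that receives each VM. A production allocator does not grant that authority, because packing is only one link in a chain of rules (Hadary et al., 2020). Barbalho et al. measure the share of machines that the packing logic removes from consideration, and call it the *filtering factor* (FF). Their packing rules have an FF of 21–25%, and they point to a trade-off between FF and packing quality. Their theory does not cover this trade-off, and we know of no later work that does. It is not even clear that lifetimes still help in the worst case, since one long VM on the wrong machine keeps that machine running.

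In this paper, we determine the trade-off. If the limit $\varphi$ applies to each request separately, the ratio is linear in $\mu$ even with exact lifetimes (§2.2). If it applies on average, a logarithmic ratio is possible for every $\varphi>0$ (§3.1). Our rule filters the machines that are predicted to empty first. The number it filters grows linearly with the lifetime of the incoming VM, at a rate set by one state variable.

We then prove a lower bound that matches the leading constant for identical sizes and noisy predictions (§3.2). For example, at $\varphi=1/4$ the optimal ratio is asymptotically $\frac32\alpha\beta\ln\mu$. The results are worst-case and asymptotic, and we do not report experiments.

## 2 Background and motivation

### 2.1 Packing as one rule among many

VMs arrive online and are placed, without migration, on machines of capacity 1. A machine is *active* while it holds a VM. The cost is the integral over time of the number of active machines.

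When VM $j$ of size $s_j\in(0,1]$ arrives, let $N_j$ be the number of active machines. Let $C_j$ be the set of active machines with room for it, the *candidates*. The packing rule returns a *shortlist* $S_j\subseteq C_j$, and a *downstream rule* picks a machine of $S_j$. If $S_j$ is empty, the VM goes to a new machine. We define

$$f_j=\frac{|C_j\setminus S_j|}{N_j},\qquad \mathrm{FF}=\frac{\sum_j s_jf_j}{\sum_j s_j},$$

with $f_j=0$ if $N_j=0$. For identical sizes, FF is the plain average over requests.

Barbalho et al. divide by the size of the inventory. Our model has an unlimited supply of machines, so we divide by $N_j$. This can only increase FF, so our upper bound also holds for their definition as long as the inventory is not exhausted. Appendix B.3 transfers the lower bound for small budgets, up to a constant factor.

### 2.2 The budget must be spent unevenly

The following example shows that a cap on each request forces a ratio of at least $\frac{1-\varphi}{\varphi}\mu$, for arbitrary sizes and exact lifetimes.

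**Example 1.** *Suppose that $f_j\le\varphi$ for every $j$, and let $\xi>0$ be small. At time 0, $B$ VMs of size $2/3$ and lifetime 1 arrive. For $r=1,\dots,Q$, a batch of $B$ VMs of size $1/(3BQ)$ and lifetime $\mu$ arrives at time $(r-1)(\mu-\xi)$. These tiny VMs fit on every active machine. The downstream rule spreads each batch: it picks a machine holding no VM of the batch whenever it can.*

*Each shortlist contains a $1-\varphi$ fraction of the active machines. By induction, batch $r$ reaches at least $(1-\varphi)^rB$ machines. The cost is thus at least $(\mu-\xi)B\sum_{r=1}^Q(1-\varphi)^r$, while the optimum is at most $B+Q\mu$. Now let $B\to\infty$, then $Q\to\infty$ and $\xi\to0$.*

The example also explains the size weights in FF. Use one batch of total size $1/3$, split into very many VMs. If the unweighted average of the $f_j$ is at most $\varphi$, then at least $B$ of these VMs have $f_j\le(1+\varphi)/2$. The batch therefore reaches at least $(1-\varphi)B/2$ machines, and the ratio is again linear in $\mu$.

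## 3 Allocation under a filtering budget

### 3.1 An algorithm with provable guarantees

**Model.** VM $j$ arrives at time $a_j$ with a prediction $\hat\ell_j$ and stays during $[a_j,a_j+L_j)$. The lifetimes $L_j\in[1,\mu]$ are independent random variables, revealed at departure. At equal times, departures precede arrivals. OPT is the cost of the best packing that knows all arrivals and lifetimes and has no filtering constraint. We use the prediction model of Barbalho et al.

**Assumption 1.** *For constants $\alpha,\beta\ge1$, every VM satisfies $L_j\le\alpha\hat\ell_j$ with probability 1 and $\hat\ell_j\le\beta\,\mathbb EL_j$.*

The rule knows $\mu,\alpha,\beta$ and the budget $\varphi\in(0,1)$. Set $\gamma=1$ if all sizes are known to equal $1/k$ for an integer $k$, and $\gamma=2$ otherwise. Define

$$\eta=\min\{\alpha\beta,\mu\},\qquad p_j=\min\{\mu,\max\{\eta,\alpha\hat\ell_j\}\},\qquad w_j=\gamma s_j .$$

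Then $\eta\le p_j\le\mu$ and $L_j\le p_j\le\eta\,\mathbb EL_j$. The *end time* of a machine is the largest $a_j+p_j$ among the VMs on it.

**Algorithm.** Imagine that $n$ machines are scheduled to close one after another, at intervals of about $T/n$. A VM of duration $p$ must avoid the machines whose closing it would delay, which is a fraction of about $p/T$. A larger horizon $T$ means less filtering but more machine time. We pay for that time with the volume of the arriving VMs, so $T$ grows with this volume. The total filtering then behaves like $\int dT/T$, which is a logarithm.

As $T$ grows, the algorithm also restricts the schedule to a fraction $u(T)$ of the machines and always filters the others. This makes further growth of $T$ cheaper, and it accounts for the factor $1-\varphi$.

Fix $\varepsilon\in(0,1/10]$ and let

$$\Lambda=\ln\frac\mu\eta+\varepsilon^{-4},\qquad \psi=(1-3\varepsilon)\varphi,\qquad \kappa=\frac{\psi}{(1-\psi)\Lambda},\qquad K=\lceil\varepsilon^2\Lambda\rceil,$$

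$$n_0=2\left\lceil\frac K{\varepsilon\varphi}\right\rceil,\qquad T_0=\frac\eta\varphi,\qquad T_1=e^\Lambda T_0,\qquad u(T)=\frac1{1+\kappa\ln(T/T_0)}.$$

The *class* of VM $j$ is $\lfloor\varepsilon^2\ln(p_j/\eta)\rfloor\in\{0,\dots,K-1\}$. Each active machine is of one of three kinds:

1. *Public* machines, at most $n_0$ in number, are never filtered.
2. *Private* machines, at most one per class, accept only their own class.
3. *Ranked* machines are ordered by decreasing end time, so rank 1 ends last.

We write $n$ for the current number of ranked machines and $\bar n=n+n_0$.

**Algorithm 1**

```
Initially T ← T0

When VM j arrives
  1. T ← min{ T1, T + w_j p_j / (κ u(T)² n̄) }
  2. m ← ⌊u(T) n⌋,  g ← T / n̄
  3. S_j ← the candidates that are public, or private for the
     class of j, or ranked with rank at most m − p_j/g
  4. If S_j is empty, open a new machine for j
       If fewer than n0 machines are public, make it public
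       Otherwise make it private for the class of j; the previous
       private machine of that class, if any, becomes ranked

When a machine becomes empty
  Close it. If it was public and some active machine is not
  public, make one such machine public

After every change of n (using the new n̄)
  T ← T − (T − T0) / (ε² n̄)
```

**Theorem 1.** *Under Assumption 1, for every $\varphi\in(0,1)$ and every downstream rule, Algorithm 1 has $\mathrm{FF}\le\varphi$ in every run. Its expected cost is at most*

$$\frac{\gamma\eta}{\varphi}\left[\Big(\frac{1-\varphi}{2}+14\varepsilon\Big)\ln\frac\mu\eta+\Gamma_\varepsilon\right]\mathbb E\,\mathrm{OPT},$$

*where $\Gamma_\varepsilon$ depends only on $\varepsilon$.*

For any constant budget, this is at most the order $\alpha\beta\log(\alpha\beta\mu)$ that Barbalho et al. obtain with full control over placement. Unlike their algorithm, ours uses $\mu,\alpha,\beta$. The constant $\Gamma_\varepsilon$ is very large, and we have not tried to reduce it. See Appendix A for the proof.

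### 3.2 Optimality

Consider a possibly randomized rule whose downstream rule picks uniformly at random from the shortlist. Call it *$(\varphi,R)$-good* on a family of instances if $\mathbb E\,\mathrm{FF}\le\varphi$ and $\mathbb E\,\mathrm{cost}\le R\cdot\mathbb E\,\mathrm{OPT}$ on every member that satisfies Assumption 1.

**Theorem 2.** *Fix $\varphi\in(0,1)$ and $\alpha,\beta\ge1$, and let $\mu\to\infty$.*

*(a) If $\alpha\beta>1$, and for every $k$ some rule is $(\varphi,R)$-good on instances with all sizes $1/k$, then*

$$R\ge(1-o(1))\,\alpha\beta\,\frac{1-\varphi}{2\varphi}\,\ln\mu .$$

*(b) If $\varphi<1/6$, and some rule is $(\varphi,R)$-good on instances with arbitrary sizes, then*

$$R\ge(1-o(1))\,\alpha\beta\,\frac{1-6\varphi}{\varphi}\,\ln\mu .$$

Letting $\varepsilon\to0$ slowly in Theorem 1 matches part (a). For arbitrary sizes and $\varphi<1/6$, the coefficient of $\alpha\beta\ln\mu$ lies between $(1-6\varphi)/\varphi$ and $(1-\varphi)/\varphi$.

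Part (b) includes exact lifetimes, where $\alpha=\beta=1$. Thus a fixed budget below $1/6$ raises the optimal ratio for exact lifetimes from $\Theta(\sqrt{\log\mu})$ to $\Theta(\log\mu)$. See Appendix B for the proof.

## 4 Related work

**Dynamic bin packing.** Besides the bounds cited in §1, Liu & Tang (2022; 2024) give guarantees in terms of worst-case prediction errors, and Buchbinder et al. (2021) use load predictions. Lee & Tang (2026) survey and evaluate these and related approaches to placement. None of these works limits filtering. Our private machines combine Next-Fit with classification by duration (Ren & Tang, 2016). Example 1 adapts the usual device of stranding one small, long VM on each machine (Li et al., 2014).

**Rule-based allocation.** The closest work is Barbalho et al. (2023), from which we take the prediction model, the FF metric and two ideas. Their Lifetime Alignment algorithm labels machines by predicted remaining lifetime. Their deployed rule, DPBFR, filters more aggressively for long-lived VMs. Our results show that spending the budget unevenly is necessary, and that a rule built on these two ideas can be optimal.

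**Allocation with limited control.** In thinning (Feldheim & Gurel-Gurevich, 2018), an overseer may reject some random suggestions of a bin, with the aim of balancing load. Stolyar & Zhong (2015) show that essentially random placement packs well in large stochastic systems in steady state. Our arrivals are adversarial, and the control budget is a parameter of the problem.

## 5 Conclusion

For identical sizes and noisy predictions, the optimal competitive ratio under a filtering budget $\varphi$ is asymptotically $\alpha\beta\frac{1-\varphi}{2\varphi}\ln\mu$. We leave open the exact dependence on $\varphi$ for arbitrary sizes, and the optimal ratio for identical sizes with exact lifetimes.

## A Proof of Theorem 1

Fix the lifetimes and the downstream choices. Let $W=\sum_jw_j$ and $V=\sum_jw_jp_j$. The algorithm keeps $T\in[T_0,T_1]$, so $1-\psi\le u\le1$. Whenever some active machine is not public, exactly $n_0$ machines are public. The definitions give

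$$1-\psi\ge3\varepsilon,\quad\psi\ge0.7\varphi,\quad\kappa\le\frac{\varphi\varepsilon^3}{3},\quad\frac{K+2}{n_0}\le\varepsilon\varphi,\quad\frac{\mu}{T_1}\le\varepsilon\varphi,\quad\varepsilon^2n_0\ge20 .$$

Call the last line of the algorithm a *decay*. A decay lowers $\ln T$ by at most $-\ln(1-1/(\varepsilon^2\bar n))\le1.1/(\varepsilon^2\bar n)$. Since $|du/d\ln T|=\kappa u^2\le\kappa$,

$$\text{a decay raises }u\text{ by at most }0.4\,\varepsilon\varphi/\bar n.\tag{1}$$

### A.1 The filtering factor

Let $b_c$ count the private machines of class $c$ that have become ranked so far. Let $y_c$ be the total size ever placed on the current private machine of class $c$, capped at 1. Set $y_c=0$ if there is no such machine.

**Lemma 1.** *The sum $b_c+y_c$ increases only when a VM $j$ of class $c$ is placed, and then by at most $w_j$. Hence there are at most $W$ increases of $n$ and at most $2W$ decays.*

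*Proof.* The increase is at most $s_j$ unless $j$ causes a private machine to become ranked. In that case $j$ did not fit on that machine, so $y_c>1-s_j$ beforehand. For identical sizes, even $y_c=1$. The increase is $1-y_c+s_j\le\gamma s_j$. □

**Lemma 2.** $\sum_jw_jf_j\le\varphi W$.

*Proof.* Consider VM $j$, and suppose that step 1 changes $(T,u)$ to $(T',u')$. The VM filters at most $K$ private machines and at most $n-m+p_j/g+1$ ranked ones. If it filters any machine, then $N_j\ge\bar n\ge n_0$. Therefore

$$f_j\le1-u'+\frac{p_j}{T'}+\varepsilon\varphi.\tag{2}$$

We claim that

$$\frac{w_jp_j}{T'}\le\bar n\,(u-u')+\varepsilon\varphi\,w_j.\tag{3}$$

This is clear if $T'=T_1$. Otherwise let $\delta=\ln(T'/T)$, so that $1/u'=1/u+\kappa\delta$. The inequality $\tanh(\delta/2)\le\delta/2$ gives $1-e^{-\delta}\le\delta/(1+\delta/2)$. Since $\kappa u\le1/2$,

$$\frac{w_jp_j}{T'}=\bar n\kappa u^2(1-e^{-\delta})\le\bar n\,\frac{\kappa u^2\delta}{1+\kappa u\delta}=\bar n\,(u-u').$$

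Now define

$$\nu=\bar n+\sum_cy_c,\qquad\Psi=\nu\,(u-1+\psi)\ge0 .$$

Step 1 lowers $\Psi$ by at least $\bar n(u-u')$. By Lemma 1, placing $j$ raises $\nu$ by at most $w_j$, so it raises $\Psi$ by at most $w_j(u'-1+\psi)$. Together with (2) and (3), the arrival of $j$, excluding any decay, satisfies

$$w_jf_j+\Delta\Psi\le(\psi+2\varepsilon\varphi)\,w_j .$$

Closing a machine or making it public does not raise $\nu$. Since $\nu\le\bar n+K\le1.1\bar n$, each decay raises $\Psi$ by at most $\varepsilon\varphi/2$, by (1). All decays together add at most $\varepsilon\varphi W$.

It remains to pay for the starting value of $\Psi$. Let $j_0$ be the first VM that opens a private machine. Nothing is filtered before $j_0$, so if there is no such VM we are done. Just before $j_0$ arrives, $\Psi\le\psi n_0$. We claim that $\sum_{j<j_0}w_j\ge n_0$.

For identical sizes, the $n_0$ public machines are all full at that moment. For arbitrary sizes, group these machines into pairs. The first VM on the younger machine of a pair did not fit on the older one, so each pair has received total size more than 1. This proves the claim.

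Summing from $j_0$ onward gives $\sum_jw_jf_j\le(\psi+3\varepsilon\varphi)W=\varphi W$. □

As $w_j$ is proportional to $s_j$, we have $\mathrm{FF}\le\varphi$.

### A.2 The cost

We bound the time spent by ranked machines with a second potential. At time $t$, let $e_1\ge\dots\ge e_n$ be their end times. All of these are at least $t$, because $L_j\le p_j$.

For an integer $0\le m\le n$ and $g>0$, a *cover* is a sequence $D_1\ge\dots\ge D_n$ such that $D_r\ge e_r$ for all $r$, and $D_r-D_{r+1}\ge g$ for all $r<m$. Let $\Phi\ge0$ be the minimum of $\sum_r(D_r-t)$ over all covers.

**Lemma 3.** *At a fixed time $t$:*

1. *Lowering $m$, $g$ or an end time does not raise $\Phi$. Neither does deleting a machine when $m<n$.*
2. *Raising $g$ by $\Delta$ raises $\Phi$ by at most $m^2\Delta/2$.*
3. *Raising $m<n$ by one raises $\Phi$ by at most $mg$.*
4. *Inserting a machine with end time $e\ge t$ raises $\Phi$ by at most $(e-t)+(2n+1)g$.*
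5. *For $r\le m$, raising $e_r$ to a value at most $t+(m-r)g$ does not raise $\Phi$.*

*Proof.* Take an optimal cover $D$. If a nonincreasing sequence dominates a list entry by entry, it also dominates that list after sorting. So it suffices to exhibit the following covers.

For item 1, keep $D$, dropping $D_n$ in the case of a deletion. For item 2, add $(m-r)\Delta$ to each $D_r$ with $r<m$. For item 3, add $g$ to $D_1,\dots,D_m$. For item 4, insert $e$ into $D$ in sorted position, then add $g$ to it and $2g$ to every earlier entry. For item 5, keep $D$, since $D_r\ge D_m+(m-r)g\ge t+(m-r)g$. □

**Lemma 4.** *The total time spent by ranked machines satisfies*

$$\int n\,dt\le\Big(\frac1{2\kappa}+e^{1/\varepsilon^2}+\frac{5\varepsilon\Lambda+10}{\varphi}\Big)V .$$

*Proof.* Evaluate $\Phi$ at the current values $m=\lfloor u(T)n\rfloor$ and $g=T/\bar n$. It starts at 0 and decreases at rate $n$ between events. Hence $\int n\,dt$ is at most the sum of its increases.

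*Arrivals and departures.* Step 1 does not raise $m$, and it raises $g$ by at most $w_jp_j/(\kappa u^2\bar n^2)$, where $u$ is the old value. Since $m\le un$, item 2 bounds the increase of $\Phi$ by $w_jp_j/(2\kappa)$. These terms total $V/(2\kappa)$.

A ranked machine in $S_j$ has rank $r$ with $p_j\le(m-r)g$. So placing $j$ there is free by item 5. A departure that leaves its machine active is free by item 1.

*Changes of $n$.* Suppose $n$ becomes $n'=n\pm1$. Let $T$ be the value before the decay, and let $m',g'$ be the values after it. By (1), $m'\le m+2$. Also $g'\le g+T/(\bar n\bar n')$. We make the transition in four moves:

- Lower $m$ to $\min\{m,m'\}$, at no cost.
- Delete the machine at no cost, or insert it at cost at most $(e-t)+2T$.
- Raise $m$ to $m'$, at cost at most $2T$.
- Change $g$ to $g'$, at cost at most $T/2$.

The total is at most $5T$, plus $e-t$ for an insertion.

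An inserted machine holds VMs of a single class $c$. Hence $e-t\le e^{1/\varepsilon^2}p_j$ for every VM $j$ of that class. By Lemma 1, the number of such insertions is at most the total weight of class $c$. So the terms $e-t$ total at most $e^{1/\varepsilon^2}V$.

To bound the sum of the values $T$, consider $A=\bar n(T-T_0)\ge0$, which starts at 0. Step 1 raises $A$ by at most

$$\frac{w_jp_j}{\kappa(1-\psi)^2}=\frac{\Lambda\,w_jp_j}{\psi(1-\psi)}\le\frac{\Lambda\,w_jp_j}{2\varepsilon\varphi}.$$

A change of $n$, with its decay, turns $A$ into $(\bar n'-\varepsilon^{-2})(T-T_0)$. This lowers $A$ by at least $(T-T_0)/(2\varepsilon^2)$. Therefore the values $T-T_0$, summed over all changes of $n$, total at most $\varepsilon\Lambda V/\varphi$.

Finally, there are at most $2W$ changes, and $2WT_0\le2V/\varphi$ because $p_j\ge\eta$. Adding the contributions proves the lemma. □

We can now finish the proof of Theorem 1. There are at most $n_0+K\le6\varepsilon\Lambda/\varphi$ public and private machines. They are active only while some VM is present, so they cost at most $(6\varepsilon\Lambda/\varphi)\,\mathrm{OPT}$.

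Since $\mathrm{OPT}\ge\sum_js_jL_j$, we have $V\le\gamma\eta\,\mathbb E\,\mathrm{OPT}$. Moreover, $1/\psi\le(1+5\varepsilon)/\varphi$ gives

$$\frac1{2\kappa}=\frac\Lambda2\Big(\frac1\psi-1\Big)\le\frac\Lambda\varphi\Big(\frac{1-\varphi}2+\frac52\varepsilon\Big).$$

Combining these bounds with Lemma 4 proves the theorem, with $\Gamma_\varepsilon=2\varepsilon^{-4}+e^{1/\varepsilon^2}+10$. □

## B Proof of Theorem 2

We may assume that $\varphi$ is rational, since a rule with budget $\varphi$ also meets every larger budget. We fix a large $\mu$ and first let $k\to\infty$, writing $o_k(1)$ for terms that vanish in this limit. The notation $o(1)$ refers to $\mu\to\infty$. Set

$$q=\frac1{\alpha\beta},\quad z=\lceil\ln\mu\rceil,\quad Q=z^2,\quad\lambda=\ln\frac{\mu}{z^6},\quad\theta=\frac\lambda Q,\quad\Delta_r=z^5e^{\theta r}.$$

Then $\lambda=(1-o(1))\ln\mu$, $\theta\le1/z$ and $z\Delta_Q=\mu$.

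For $p\in[z^4,\mu]$, a VM of *type $p$* has size $1/k$ and prediction $p/\alpha$. With probability $q$ it is *long* and has lifetime $p$. Otherwise its lifetime is uniform on $\{1,\dots,z^4\}$. Such a VM satisfies Assumption 1.

### B.1 Identical sizes

Let $Y=\varphi/(1-\varphi)$ and $h=Y/Q$, and define

$$M_r=B(1+rh)^2,\qquad x_r=M_r-M_{r-1}.$$

Here $B\ge4z^3\mu$ is an integer that makes every $x_r/z$ an integer. The $x_r$ are increasing in $r$.

The instance begins at time 0 with a burst of type $z^4$ and total size $B$. Stages $r=1,\dots,Q$ follow, each with steps $i=1,\dots,z$. In step $(r,i)$, at time $(r-1)z+i$, VMs of type $i\Delta_r$ and total size $x_r/z$ arrive.

Within a step, call a machine *pinned* once it has received a long VM of that step. Let $P_{r,i}$ be the number of pinned machines at the end of step $(r,i)$. We first show that a competitive rule pins few machines.

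**Lemma 5.** *Uniformly in $r$ and $k$,*

$$\frac1z\sum_{i=1}^z\mathbb EP_{r,i}\le(1+o(1))\,\frac{Rq\,x_r}{2\theta}.$$

*Proof.* Truncate the instance after stage $r$. The rule is online, so its behavior up to that point does not change. If step $(r,i)$ occurs at time $t_i$, its pinned machines are active throughout $[t_i+(i-1)\Delta_r,\ t_i+i\Delta_r)$. These intervals are disjoint for different $i$. Hence the cost is at least $\Delta_r\sum_iP_{r,i}$.

An offline solution can group the VMs by arrival time and true lifetime, and pack each group separately. This wastes at most one machine per group, at a total cost of at most $(z^3+1)(z^4+1)\mu\le z^4B$. The burst and the VMs that are not long have volume at most $z^4M_r$. Thus

$$\mathbb E\,\mathrm{OPT}\le2z^4M_r+q\,\frac{z+1}2\sum_{r'\le r}x_{r'}\Delta_{r'}\le2z^4M_r+\frac{q(z+1)\,x_r\Delta_r}{2(1-e^{-\theta})}.$$

The first term is $O(z^6)x_r$ and the second is $\Omega(z^7)x_r$. So $\mathbb E\,\mathrm{OPT}\le(1+o(1))\,qz\,x_r\Delta_r/(2\theta)$, and the lemma follows. □

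Next we show that pinning few machines requires heavy filtering. Fix a step and write $P=P_{r,i}$. Let $F$ count the machines that, at some arrival of the step, are active, unpinned and not candidates. Let $X$ count the VMs of the step that land on a machine not yet pinned, including a new machine.

Whether a VM is long is independent of where it is placed and of the earlier VMs. As in Lemma 5 of Barbalho et al., we exploit this independence. Here it gives $\mathbb EP=q\,\mathbb EX$. By Lemma 5 above, $\mathbb EX$ is therefore bounded independently of $k$.

**Lemma 6.** *Let $N>0$ be a number such that, with probability $1-o_k(1)$, all VMs of the step have $N_j\ge N$. Then the average of $\mathbb E(1-f_j)$ over the step is at most $(\mathbb EP+\mathbb EF)/N+o_k(1)$.*

*Proof.* Let $d_j$ be the number of unpinned machines in $S_j$. An active machine that is not filtered is either shortlisted or not a candidate. So when $N_j\ge N$,

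$$1-f_j\le\frac{P+F}{N}+\frac{d_j}{N_j}.$$

The downstream choice is uniform. Given the past, VM $j$ thus lands on an unpinned machine with probability at least $d_j/N_j$, where we read $0/0$ as 0. Hence $\sum_j\mathbb E[d_j/N_j]\le\mathbb EX$. This is bounded, whereas the step contains $kx_r/z\to\infty$ VMs. □

The noise in the lifetimes keeps $F$ small.

**Lemma 7.** *If $q<1$, then $\mathbb EF=o_k(1)$.*

*Proof.* Let $t\le z^3$ be the time of the step, and let $\delta=(1-q)/z^4>0$. Condition on the observable history before $t$. Each VM still present departs at time $t$ with probability at least $\delta$, independently of the others.

Call a machine *crowded* if it holds more than $(1-\delta/2)k$ VMs after these departures. It must have held more than $k/2$ VMs beforehand, and at most $2M_Q$ machines did. By Hoeffding's inequality, the expected number of crowded machines is at most $2M_Qe^{-\delta^2k/2}$.

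Any other machine counted by $F$ is full, so it has received at least $\delta k/2$ VMs of the step while unpinned. There are at most $2X/(\delta k)$ such machines. Both bounds tend to 0. □

We now prove part (a). Every VM outlives time $z^3$ with probability at least $1-1/z$. By the law of large numbers, Lemma 6 applies in stage $r$ with $N=(1-2/z)M_{r-1}$.

The total size of the instance is $M_Q$, so the budget gives $(1-\varphi)M_Q\le\sum_js_j\,\mathbb E(1-f_j)$. The burst contributes at most $B$ to this sum. Applying Lemmas 5–7 and letting $k\to\infty$, we get

$$(1-\varphi)M_Q\le B+(1+o(1))\,\frac{Rq}{2\theta}\sum_{r=1}^Q\frac{x_r^2}{M_{r-1}}.$$

Since $1-\varphi=1/(1+Y)$, the left side equals $B(1+Y)$. Also $x_r^2/M_{r-1}\le Bh^2(2+h)^2$. Using $Qh=Y$ and $Q\theta=\lambda$, we obtain

$$Y\le(1+o(1))\,\frac{2RqY^2}{\lambda}.$$

Thus $R\ge(1-o(1))\lambda/(2qY)$, which is part (a). □

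### B.2 Arbitrary sizes

Replace the burst by $B$ VMs of size $1/2+1/k$, each with exactly predicted lifetime $z^4$. Keep the stages, but with $x_r=\varphi B/Q$ for every $r$, again choosing $B$ so that $x_r/z$ is an integer.

Offline, the large VMs take one machine each, at cost $z^4B=O(z^6)x_r$. So Lemma 5 still holds. The large VMs also ensure $N_j\ge B$ in every step, and Lemma 6 applies with $N=B$.

A machine with no room for a small VM holds at most one large VM. It therefore holds small VMs of total size more than $1/2-2/k$. The small VMs have total size $\varphi B$, so $F\le2\varphi B+o_k(1)$. This replaces Lemma 7 and allows $q=1$.

As $k\to\infty$, the average of $\mathbb Ef_j$ over the small VMs is thus at least

$$1-2\varphi-(1+o(1))\,\frac{Rq\varphi}{2\lambda}.$$

In the same limit, the budget bounds this average by $\varphi(B/2+\varphi B)/(\varphi B)=1/2+\varphi$. Rearranging gives $R\ge(1-o(1))(1-6\varphi)\lambda/(q\varphi)$, which is part (b). □

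### B.3 Dividing by the inventory

Suppose that filtering is measured against an inventory of $I$ machines, with a fixed budget $\varphi'\le1/32$, and that $\alpha\beta>1$. Use the instance of B.1 with $\varphi=16\varphi'$ and $I=8B$. Then $M_Q\le4B$, and the offline packing in Lemma 5 fits in the inventory.

With probability $1-o_k(1)$, every VM after the burst has $N_j\ge B/2=I/16$. The inventory budget then implies that these VMs satisfy $\sum_js_j\,\mathbb Ef_j\le\varphi M_Q+o_k(1)$. This is the only use of the budget in B.1.

Hence $R=\Omega(\alpha\beta\log\mu/\varphi')$ as $\mu\to\infty$, even when the inventory is at most eight times the peak load.
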